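# The Measurement Complexity of Extremum Seeking with Squared Exponential Kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how many measurements extremum-seeking control needs when the cost has a known norm bound in the reproducing kernel Hilbert space of a squared exponential kernel and exceeds its initial value on the boundary of a cube of inputs. Fix the number of inputs $d\ge2$ and let $L=\log(1/\varepsilon)$. For deterministic schemes with exact measurements, reaching gradient norm $\varepsilon$ along a path of nonincreasing cost takes, in the worst case, on the order of $(L/\log L)^d$ measurements. This is the same order as identifying the whole gradient map. If only the final cost must be no worse than the initial one, the worst-case number is $L^{d-1}$ up to powers of $\log L$, and randomized schemes still need $L^{\lfloor (d-1)/2\rfloor-o(1)}$. A variant of kernel-based extremum seeking attains the first bound. On each fixed cost in the class, it converges to a stationary point, degenerate or not, using $O(\log L)$ measurements, with a constant that depends on the cost. The guarantees for this scheme also hold for dynamical plants with a known settling-time bound.**

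## I. Introduction

Sampled-data extremum-seeking control (ESC) optimizes a plant by applying a constant input, waiting, and measuring the performance [1]. Each measurement costs time and resources. Weekers, Saccon, and van de Wouw [2] therefore proposed kernel-based ESC (KB-ESC), which fits a kernel model to all past data and measures again only when error bounds on the model fail to certify descent. They observed large savings in simulation, and later proved convergence to a neighborhood of the optimum for dynamical plants [3]. This leaves open how many measurements certified descent needs, and whether any other use of the data could do better.

Neighboring fields give partial answers. For local Bayesian optimization, the known bounds on the number of evaluations needed to reach gradient norm $\varepsilon$ are polynomial in $1/\varepsilon$ [4], [5]. For the squared exponential kernel, a lower bound of order $(\log(1/\varepsilon))^{d/2-1}$ is known for the harder task of global optimization [6]. Stationary points of *finitely* smooth functions in fixed dimension have been studied in [7]–[11]. In particular, about $\varepsilon^{-(d-1)/s}$ values suffice at Hölder smoothness $s$ [10], and the deterministic complexity for Lipschitz Hessians is known [11].

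The lower bounds in that last line of work modify the function in regions that have not been queried. This is impossible for the kernel used in [2]. Its functions are entire, so exact values in an arbitrarily small region determine them everywhere.

This paper makes three contributions for that kernel, in fixed dimension $d\ge 2$ and under the assumptions of Section II.

Firstly, we give a KB-ESC scheme that adapts the order of its dither (Theorem 1). It converges exactly, and superlinearly in the number of measurements, without convexity or nondegeneracy. For exponentially settling plants, convergence is exponential in time. Recent schemes obtain exponential convergence at flat minima of polynomial type [12], [13]. Our proof combines the Łojasiewicz length estimate [14] with the known principle that models of high enough order overcome degeneracy [15].

Secondly, we show that this scheme is worst-case optimal, up to a constant, among deterministic schemes that guarantee descent (Theorem 2). Guaranteeing descent turns out to cost as much as identifying the entire gradient map.

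Thirdly, we show that giving up descent, while still ending no worse than the start, lowers the exponent of $\log(1/\varepsilon)$ from $d$ to exactly $d-1$ for deterministic schemes (Theorem 3). For randomized schemes the exponent still grows linearly in $d$. The main new tool, Lemma 5, hides a discrete search problem in an analytic cost so that $N$ exact measurements can be simulated by $O(N)$ discrete probes.

Section II states the problem. Section III presents and analyzes the scheme, Section IV proves the complexity bounds, and Section V concludes.

## II. Problem Formulation

Consider a plant $\dot{\mathbf x}=\mathbf p(\mathbf x,\theta)$, $y=q(\mathbf x,\theta)$, with input $\theta\in\mathbb R^d$, $d\ge2$, and unknown steady-state cost $f(\theta)$. The initial input is $0$, and $\Theta=[-1,1]^d$. Let $\mathcal H$ be the reproducing kernel Hilbert space of
$$\kappa(\theta,\theta')=\exp(-|\theta-\theta'|^2/\sigma^2)$$
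on $\mathbb R^d$, where $|\cdot|$ is the Euclidean norm.

*Assumption 1:* For known $\sigma,\Gamma>0$, the cost belongs to
$$\mathcal F=\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le\Gamma,\ \ f>f(0)\text{ on }\partial\Theta\}.$$

The norm bound is the one assumed in [2]. The boundary condition keeps descent paths inside $\Theta$.

*Assumption 2:* For each tolerance $\nu\in(0,1)$, a waiting time $T(\nu)$ is known with the following property. Whatever inputs from $[-2,2]^d$ were applied before, holding $\theta\in[-2,2]^d$ for time $T(\nu)$ gives $|y-f(\theta)|\le\nu$.

We compare three tasks.

- **(S) Stationarity.** Return $\theta\in\Theta$ with $|\nabla f(\theta)|\le\varepsilon$ and $f(\theta)\le f(0)$.
- **(D) Descent.** Return a continuous path from $0$ to such a point, along which $f$ is nonincreasing.
- **(I) Identification.** Return a function $m$ with $|\nabla f-\nabla m|\le\varepsilon$ on $\Theta$.

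Let $N_S(\varepsilon)$, $N_D(\varepsilon)$, and $N_I(\varepsilon)$ be the least numbers of measurements with which a deterministic scheme solves these tasks for every $f\in\mathcal F$. In these definitions, measurements are exact and may be placed adaptively anywhere in $\mathbb R^d$. Memory and computation are unrestricted.

Throughout, $L=\log(1/\varepsilon)$. The positive constants $c,C$ depend only on $d,\sigma,\Gamma$ and may change between occurrences, and $\varepsilon$ is sufficiently small in terms of these parameters. Constants $C_f$ may also depend on the plant and on $T$. We write $\|g\|_{C^1}=\sup_\Theta(|g|+|\nabla g|)$.

## III. ESC with Adaptive Dither Order

In this section, we first collect some facts about the kernel model. We then bound its gradient error after one batch of measurements, and use this bound to analyze the scheme.

### A. Preliminaries

Let $w(\theta)=\exp(-|\theta|^2/\sigma^2)$. The functions $w(\theta)\theta^\alpha$, $\alpha\in\mathbb N_0^d$, form an orthogonal basis of $\mathcal H$ [16], with
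$$\|w\theta^\alpha\|_{\mathcal H}^2=\alpha!\,(\sigma^2/2)^{|\alpha|}.\tag{1}$$
Here $|\alpha|=\sum_i\alpha_i$. The reproducing property for derivatives gives
$$|\partial^\alpha g(\theta)|^2\le\|g\|_{\mathcal H}^2\prod_i\frac{(2\alpha_i)!}{\alpha_i!\,\sigma^{2\alpha_i}}\le\|g\|^2_{\mathcal H}\,(4/\sigma^2)^{|\alpha|}\alpha!.\tag{2}$$
By the first inequality and rotation invariance, $\nabla f$ is Lipschitz with constant $\Lambda=4\Gamma/\sigma^2$. We fix the gain $\mu=1/(4\Lambda)$.

Given data $(\theta_i,y_i)$ with tolerances $\nu_i\ge0$, let $\mathcal C$ be the set of $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le\Gamma$ and $|g(\theta_i)-y_i|\le\nu_i$ for all $i$. It contains $f$. Following [2], [3], let the model $m$ be the element of $\mathcal C$ of least norm, and put
$$\delta(\theta)=\sup_{g\in\mathcal C}|\nabla g(\theta)-\nabla m(\theta)|.$$
For exact data, $\delta$ is the closed-form bound of [2, Theorem 1].

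*Lemma 1:* Suppose $|\nabla f(\hat\theta)-v|\le\varepsilon'$ and $|v|>4\varepsilon'$. On the segment from $\hat\theta$ to $\hat\theta-\mu v$, the derivative of $f$ with respect to arc length is at most $-|\nabla f|/3$. Moreover, $f$ drops by more than $8\mu\varepsilon'^2$.

*Proof:* On the segment, $|\nabla f-v|\le\varepsilon'+\Lambda\mu|v|\le|v|/2$. Hence the derivative is at most $-|v|/2$, and $|\nabla f|\le3|v|/2$. The segment has length $\mu|v|$. ∎

### B. Gradient error after one batch

A *batch* of order $p\ge1$ and amplitude $h\in(0,1]$ at $z$ consists of measurements on the grid $z+(h/p)\{0,\dots,p\}^d$.

*Lemma 2:* There is a constant $A=A(d,\sigma,\Gamma)\ge1$ with the following property. If $\|g\|_{\mathcal H}\le2\Gamma$ and $|g|\le\nu$ on this grid, then for $h\le r\le2$ and $|\theta-z|_\infty\le r$,
$$|\nabla g(\theta)|\le(Ar/\sqrt p)^p+(Ap/h)^{dp}\,\nu.\tag{3}$$
The same holds for the restriction of $g$ to a hyperplane $\{\theta_i=z_i\}$, using the $(p+1)^{d-1}$ grid points in that hyperplane.

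*Proof:* In coordinate $i$, take the nodes $t_{i,l}=z_i+lh/p$ for $0\le l\le p$, and $t_{i,l}=z_i$ for $l>p$. Since $g$ is entire and the nodes are bounded, $g$ equals its Newton series
$$g=\sum_\alpha c_\alpha\omega_\alpha,\qquad \omega_\alpha(\theta)=\prod_i\prod_{l<\alpha_i}(\theta_i-t_{i,l}),$$
where the $c_\alpha$ are tensor divided differences. We have $|\nabla\omega_\alpha(\theta)|\le|\alpha|(2r)^{|\alpha|-1}$. By (2) and $\alpha!\ge|\alpha|!\,d^{-|\alpha|}$,
$$|c_\alpha|\le\frac{\sup|\partial^\alpha g|}{\alpha!}\le\frac{2\Gamma\,C^{|\alpha|}}{\sqrt{|\alpha|!}}.$$
At most $2^{n+d}$ indices have $|\alpha|=n$. Thus the terms with $\max_i\alpha_i>p$ contribute at most
$$C\sum_{n\ge p}\frac{(Cr)^n}{\sqrt{n!}}\le (Ar/\sqrt p)^p,$$
where we used $n!\ge p!\,(n-p)!$ and $r\le 2$.

The remaining $(p+1)^d$ coefficients are finite differences of grid values, so $|c_\alpha|\le(2p/h)^{|\alpha|}\nu$. They give the second term in (3). The proof on a hyperplane is identical. ∎

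### C. The scheme and its convergence

As in [2], the scheme measures only when the error bound is too large. Unlike the scheme in [2], it uses a fixed gain, squares its accuracy target between stages, and doubles the dither order after each batch within a stage.

**Algorithm 1.** Set $\hat\theta=0$. For $j=1,2,\dots$, set $\varepsilon_j=\exp(-2^j)$ and $p=1$, and repeat the following.

1. If $\delta(\hat\theta)>\varepsilon_j$, take a batch of order $p$ and amplitude $\varepsilon_j$ at $\hat\theta$, with tolerance $\frac{\varepsilon_j}{4}\big(\frac{\varepsilon_j}{Ap}\big)^{dp}$. Update $m$ and $\delta$, and double $p$.
2. Otherwise, if $|\nabla m(\hat\theta)|>4\varepsilon_j$, set $\hat\theta\leftarrow\hat\theta-\mu\nabla m(\hat\theta)$.
3. Otherwise, end stage $j$.

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 has the following properties.

(i) The cost decreases along the polygon through the iterates, and the iterates converge to a stationary point $\theta^*\in\Theta$.

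(ii) Task (D) is solved after at most $C(L/\log L)^d$ measurements.

(iii) There is $\rho_f>1$ such that all iterates after the $N$th measurement satisfy
$$|\hat\theta-\theta^*|\le C_f\exp(-\rho_f^N).$$
Task (D) is solved after at most $C_f\log L$ measurements.

(iv) If $T(\nu)=O(1+\log(1/\nu))$ and only waiting times are counted, an input applied at time $t$ is within $C_f\exp(-t/C_f)$ of $\theta^*$.

*Proof:* By Lemma 1, $f$ decreases along the polygon. The polygon therefore stays in $\Theta$, and each stage has finitely many updates.

Consider a batch of order $p$ at $z$ in stage $j$. Applying Lemma 2 to $g-m$, $g\in\mathcal C$, shows that from then on
$$\delta(\theta)\le(Ar/\sqrt p)^p+\varepsilon_j/2\quad\text{if }|\theta-z|_\infty\le r,\ \ \varepsilon_j\le r\le2.\tag{4}$$
With $r=2$, any batch of order $p\ge C2^j/j$ makes $\delta\le\varepsilon_j$ on all of $\Theta$. Since the orders double, stage $j$ ends after at most $C(2^j/j)^d$ measurements. At its end, $|\nabla f(\hat\theta)|\le5\varepsilon_j$. Summing up to the first $j$ with $5\varepsilon_j\le\varepsilon$ proves (ii).

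Let $f_\infty$ be the limit of $f$ along the polygon. We apply the Łojasiewicz gradient inequality for analytic functions (see [14]) on a finite cover of the compact set $\Theta\cap\{f=f_\infty\}$. It gives $b\in(0,1/2]$ such that
$$|f-f_\infty|^{1-b}\le C_f|\nabla f|$$
at all points of $\Theta$ where $|f-f_\infty|$ is small enough.

If there are infinitely many updates, Lemma 1 shows that $(f-f_\infty)^b$ eventually decreases at rate at least $1/C_f$ per unit length. For large $j$, the length of the polygon after stage $j$ is thus at most
$$C_f\big(f(\hat\theta)-f_\infty\big)^b\le C_f\,\varepsilon_j^{b/(1-b)}\le\varepsilon_j^b,\tag{5}$$
where $\hat\theta$ is the last iterate of stage $j$. If there are finitely many updates, this length is eventually zero. This proves (i).

Fix a power of two $p^*\ge4/b$. For large $j$, (5) shows that all iterates from the start of stage $j$ onward are within $r=\varepsilon_{j-1}^b=\varepsilon_j^{b/2}$ of each other. Moreover,
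$$(Ar)^{p^*}\le A^{p^*}\varepsilon_j^2\le\varepsilon_j/2.$$
By (4), no batch of stage $j$ has order above $p^*$. Hence every stage uses at most $C_f$ measurements, and the $N$th measurement occurs in a stage $j\ge N/C_f$. Together with (5), this gives (iii).

Finally, the tolerances in stage $j$ are at least $\varepsilon_j^{C_f}$, so the first $j$ stages take time at most $C_f2^j$. The inputs of stage $j$ are within $C_f\varepsilon_j^{b/2}$ of $\theta^*$. This gives (iv). ∎

*Remark 1:* The limit $\theta^*$ may be degenerate or non-isolated. It is the minimizer over $\Theta$ if there is no other stationary point in $\Theta$. The theorem counts measurements rather than computation, and it does not cover a persistent noise floor.

## IV. Limits on Data Efficiency

We first show how polynomials yield costs in $\mathcal H$. We then treat descent schemes, and finally arbitrary schemes.

### A. Polynomials as cost functions

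*Lemma 3:* Let $K\ge2$.

(a) Let $\tau_K$ denote Taylor truncation at the origin, at a suitable degree of at most $CK$. If $g$ is entire, real on $\mathbb R^d$, and bounded by $e^K$ on the polydisc $\{|\zeta|_\infty\le4\}\subset\mathbb C^d$, then $\|g-\tau_Kg\|_{C^1}\le e^{-K}$.

(b) There are a function $w_K$ with $\|w_K-1\|_{C^1}\le e^{-K}$ and a number $a_K\ge K^{-CK}$ with the following property. For every polynomial $P$ of degree at most $K$ with $\sup_\Theta|P|\le10d$, the function
$$P^\sharp:=a_Kw_KP$$
satisfies $\|P^\sharp\|_{\mathcal H}\le\Gamma$.

*Proof:* By Cauchy's estimates, the Taylor coefficients of $g$ are at most $e^K4^{-|\alpha|}$. Summing the tail gives (a).

For (b), take $w_K=w\,\tau_{K+C}(1/w)$. Then $w_KP=wQ$, where $Q$ is a polynomial of degree at most $CK$ that is bounded by $C$ on $\Theta$. Expanding in Chebyshev polynomials shows that its coefficients are at most $C^K$. Hence (1) gives $\|wQ\|_{\mathcal H}\le K^{CK}$. ∎

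### B. Descent costs as much as identification

*Theorem 2:* Both $N_D(\varepsilon)$ and $N_I(\varepsilon)$ lie between $c(L/\log L)^d$ and $C(L/\log L)^d$. The lower bound for (D) holds even if the path is only required to stay in $\{f\le f(0)\}$.

*Proof:* By Lemma 2, one batch of order $\lceil CL/\log L\rceil$ solves (I). By Lemma 1, a solution of (I) yields a descent path without further measurements, so $N_D(5\varepsilon)\le N_I(\varepsilon)$. It remains to prove the last assertion of the theorem.

We use a high-degree version of Nesterov's Chebyshev–Rosenbrock function, whose descent paths were studied in [17]. Let $k$ be large and odd, let $\eta=4^{-k}$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Put
$$P(\theta)=\sum_{i<d}\big(2\theta_{i+1}-\mathsf T_k(\theta_i)\big)^2+\chi(\theta_1),\qquad\chi(t)=t^{2k}-4k\eta t.$$
Then $P(0)=0$, $\chi\ge-2k\eta$, and $P\ge3/4$ on $\partial\Theta$. Choose $K\le Ck$ larger than both $4k$ and the truncation degree of $\tau_k$. Since $w_K>0$ on $\Theta$, we have $P^\sharp\in\mathcal F$. Also, $\|w_KP-P\|_{C^1}\le\eta^2$.

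Suppose $\varepsilon\le a_K\eta^2$. Since $a_K\eta^2\ge k^{-Ck}$, this allows $k\ge cL/\log L$. Run a scheme with $N$ measurements on $P^\sharp$, and let $\gamma$ be the path it returns. This path lies in $\Theta\cap\{P\le0\}$.

*The path reaches $\theta_1>1/4$.* Define a vector $v$ by $v_1=1$ and $v_{i+1}=\mathsf T_k'(\theta_i)v_i/2$. Then $v\cdot\nabla P=\chi'(\theta_1)$. Since $|\mathsf T_k'|\le k^2$ on $[-1,1]$, we have $|v|\le k^{2d}$. For $\theta_1\le1/4$, we have $\chi'(\theta_1)\le-2k\eta$, and therefore
$$|\nabla P^\sharp|\ge a_K(2k^{1-2d}\eta-\eta^2)>\varepsilon.$$

*The path nearly fills a cube.* Define a curve by $\xi_1(t)=t$ and $\xi_{i+1}(t)=\mathsf T_k(\xi_i(t))/2$. On $\gamma$, each square in $P$ is at most $2k\eta$. Hence
$$|\theta-\xi(\theta_1)|_\infty\le dk^{2d}\sqrt{k\eta}\le1/k.$$
So $\gamma$ passes within $1/k$ of $\xi(t)$ for every $t\in[0,1/4]$.

The map $\mathsf T_k/2$ sends each subinterval of $[0,1/4]$ of length $2\pi/k$ onto $[-1/2,1/2]$. By choosing $\xi_d,\xi_{d-1},\dots,\xi_1$ in turn, we see that the curve meets every product of $d$ such intervals. Thus every point of $[0,1/4]^d$ is within $8/k$ of $\gamma$ in the maximum norm.

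*An unobserved perturbation blocks the path.* Let $D=\lfloor k/(500d)\rfloor$. The real trigonometric polynomials of period $1/4$ and degree at most $D$ in each variable form a space of dimension $(2D+1)^d$.

Suppose $N+1<(2D+1)^d$. Then this space contains a nonzero $g$ such that $\tau_kg$ vanishes at $0$ and at all measured inputs. Normalize $g$ so that $\max g=\max|g|=1$. On the polydisc of Lemma 3, $|g|\le e^{32\pi dD}\le e^k$, so $\|g-\tau_kg\|_{C^1}\le e^{-k}$. Bernstein's inequality gives $|\partial_ig|\le8\pi D$, so $g\ge1/2$ at some point of $\gamma$.

Now let $f=(P+\tfrac12\tau_kg)^\sharp$. This function vanishes at $0$ and is positive on $\partial\Theta$, so it belongs to $\mathcal F$. It gives the same measurements as $P^\sharp$, so the scheme returns $\gamma$ again. But $f>0=f(0)$ at the point just found. Hence a correct scheme has $N+1\ge(2D+1)^d$. ∎

### C. Hiding a path in an analytic cost

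For task (S), we use a discrete problem. Let $V=\{-n,\dots,n\}^d$, and let $z_0=0,z_1,\dots,z_\ell$ be an unknown self-avoiding nearest-neighbor path in $V$. A *probe* at $z\in V$ reveals whether $z$ is on the path. If it is, the probe also reveals its index, its predecessor, and its successor. The *path problem* is to find $z_\ell$.

Encoding paths as valleys is standard for finitely smooth functions [7], [8]. We first build an entire valley, and then remove the information that its tails would leak.

Let $n$ be large, let $\eta=n^{-d-1}$, and let $M=\lceil C_1\log n\rceil$ with $C_1=C_1(d)$ sufficiently large. We use the coordinates $x=4n\theta$. A *cell* is a closed unit cube in these coordinates, named by its center in $\mathbb Z^d$.

Put $v_i^-=z_i-z_{i-1}$ and $v_i^+=z_{i+1}-z_i$, with $v_0^-=v_\ell^+=0$. On the union of the cells $3z_i-v_i^-$, $3z_i$, and $3z_i+v_i^+$, define
$$G_{z_i}(x)=1+\eta\big(7i+(v_i^-+v_i^+)\cdot(x-3z_i)\big).\tag{6}$$
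Set $G_{z_i}=0$ elsewhere, and set $G_z=0$ for $z$ off the path. One probe at $z$ determines $G_z$. Let $G=\sum_zG_z$, and let $U$ be the union of the cells used. Then $G=1+O(1/n)$ almost everywhere on $U$.

Let $\varphi$ be the probability density proportional to $\prod_j\operatorname{sinc}(4x_j)^{2M}$, where $\operatorname{sinc}t=(\sin t)/t$. Let $B=(-1/2,1/2)^d$. The normalizing factor is at most $M^C$, and $|\operatorname{sinc}4t|\le1/(4|t|)$. Hence
$$\varphi+|\nabla\varphi|\le M^C\ \text{ everywhere},\qquad\varphi+|\nabla\varphi|\le M^C4^{-M}\ \text{ outside }B,\tag{7}$$
and $\int_B\varphi=1-o(1)$ as $n\to\infty$. Define
$$\Psi_z(\theta)=-(\varphi*G_z)(4n\theta),\qquad\Psi=\sum_z\Psi_z.$$

*Lemma 4:* Let $n$ be large and let $\|F-\Psi\|_{C^1}\le\eta$. Then $F>F(0)$ on $\partial\Theta$. Moreover, every $\theta\in\Theta$ with $F(\theta)\le F(0)$ and $|\nabla F(\theta)|\le\eta$ satisfies $|4n\theta-3z_\ell|_\infty\le1$, and so determines $z_\ell$.

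*Proof:* Since $B\subset U$, we have $(\varphi*G)(0)\ge1-o(1)$. A cell containing $x$ contains one of the $2^d$ orthants of $x+B$, and $\varphi$ is even in each coordinate. Thus $(\varphi*G)(x)\le1-2^{-d}+o(1)$ for $x\notin U$. It follows that $F(\theta)\le F(0)$ forces $x\in U$, which excludes $\partial\Theta$.

Let $x\in U$. Take a block of $2^d$ cells with centers in $\prod_j\{k_j,k_j+1\}$, where $k_j\le x_j\le k_j+1$. It contains $x+B$ and a cell of $U$. If it contains the cell $3z_\ell$, then $|x-3z_\ell|_\infty\le1$.

Otherwise, we claim that for some signed coordinate vector $v$,
$$\partial_vG\ge\eta\mathbf 1_U\tag{8}$$
as measures in the interior of the block. There are two cases.

*The block contains a cell $3z$ with $z\in\mathbb Z^d$.* Then $z=z_i$ for some $i<\ell$, and $G=G_{z_i}$ inside the block. Take $v=v_i^-$ if $i>0$ and the block contains the cell $3z_i-v_i^-$. Otherwise take $v=v_i^+$. With either choice, a line that crosses the block in direction $v$ may enter $U$ but does not leave it. So all jumps of $G$ are upward. Since $v_i^-\cdot v_i^+\ge0$, the slope on $U$ is at least $\eta$.

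*The block contains no such cell.* Then $\{k_j,k_j+1\}\equiv\{1,2\}\pmod 3$ for some $j$. Each cell of $U$ has at most one coordinate not divisible by $3$. So the cells of $U$ in the block are exactly $3z_i+v_i^+$ and $3z_{i+1}-v_{i+1}^-$, for one index $i$. Take $v=v_i^+$. Both slopes are at least $\eta$. The jump between the two cells is upward, because the inner product in (6) has absolute value at most $3$.

This proves (8). The measure $\partial_vG$ has total variation $O(n^d)$. By (7), (8), and the orthant argument above,
$$\partial_v(\varphi*G)(x)\ge\eta\,(2^{-d}-o(1))-Cn^dM^C4^{-M}\ge2^{-d-1}\eta.$$
Therefore $|\nabla F(\theta)|\ge4n\,2^{-d-1}\eta-\eta>\eta$. ∎

An exact value of $\Psi$ depends on every $G_z$, and it could reveal the whole path. The next lemma overcomes this difficulty. Randomized schemes are assumed to be measurable functions of their seed and their data.

*Lemma 5:* Let $n$ be large and let $L\ge Cn\log^2n$.

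(a) A deterministic scheme that solves (S) on $\mathcal F$ with $N$ measurements yields a deterministic algorithm for the path problem with at most $CN$ probes.

(b) A randomized scheme that uses $N$ measurements and solves (S) with probability at least $2/3$ for each $f\in\mathcal F$ yields an algorithm with at most $CN$ probes that succeeds with probability at least $1/2$ on each path.

*Proof:* *Step 1: Polynomial pieces.* Let $R_z=\{\theta:|4n\theta-3z|_\infty\le2\}$. Since $|\operatorname{sinc}\zeta|\le e^{|\zeta|}$, each $\Psi_z$ is bounded by $e^{CnM}$ on the polydisc of Lemma 3. Put $\psi_z=\tau_{CnM}\Psi_z$. This polynomial has degree at most $CnM$ and is determined by a probe at $z$. It satisfies $\|\psi_z-\Psi_z\|_{C^1}\le4^{-M}$. By (7),
$$|\psi_z|+|\nabla\psi_z|\le\begin{cases}n^2&\text{on }\Theta,\\ n^24^{-M}&\text{on }\Theta\setminus R_z.\end{cases}\tag{9}$$

Next, consider the functions $\prod_j\operatorname{sinc}\big(c_0(4n\theta_j-3z_j)\big)$ for $z\in V$. They take values in $[-1/4,1]$, and the sum of their squares is bounded independently of $n$. If $c_0=c_0(d)$ is small, each is within $1/16$ of $1$ on its cube $R_z$. Applying $\tau_{Cn}$ gives polynomials $b_z$ of degree at most $Cn$, independent of the path, such that
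$$|1-b_z|\le\tfrac18\ \text{ on }R_z,\qquad |1-b_z|\le\tfrac32\ \text{ and }\ \sum_{y\in V}b_y^2\le C_0^2\ \text{ on }\Theta,\tag{10}$$
where $C_0=C_0(d)$.

*Step 2: Few vertices are exposed.* Let $\theta^1,\dots,\theta^N\in\mathbb R^d$ be the measured inputs. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^V$ onto the span of the vectors $(b_y(\theta^i))_{y\in V}$, $i\le t$. Let $\mathbf e_z$ denote the standard basis vectors. Call $z$ *exposed at time $t$* if
$$|\Pi_t\mathbf e_z|>1/(8C_0).$$
No vertex is exposed at time $0$, and an exposed vertex stays exposed. Since $\sum_z|\Pi_t\mathbf e_z|^2=\operatorname{rank}\Pi_t\le t$, at most $64C_0^2N$ vertices are ever exposed.

Let $t(z)$ be the last time in $\{0,\dots,N\}$ at which $z$ is not exposed, and put
$$u_z=\sum_{y\in V}\big(\mathbf e_z-\Pi_{t(z)}\mathbf e_z\big)_y\,b_y.$$
By orthogonality, $u_z(\theta^t)=0$ for all $t\le t(z)$. By the Cauchy–Schwarz inequality, $|u_z-b_z|\le1/8$ on $\Theta$. Using (10) and Markov's inequality for polynomials, we get
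$$|1-u_z|\le\tfrac14\ \text{ on }R_z,\qquad|1-u_z|\le2\ \text{ and }\ |\nabla u_z|\le Cn^2\ \text{ on }\Theta.\tag{11}$$

*Step 3: Removing the tails exactly.* Define
$$P=\sum_z\psi_z\big[1-(1-u_z)^M\big],\qquad E=\sum_z\psi_z(1-u_z)^M.\tag{12}$$
Both polynomials have degree at most $K=CnM$, and $P=\sum_z\psi_z-E$.

Consider the term of $E$ indexed by $z$. On $R_z$, its second factor is at most $4^{-M}$. Outside $R_z$, the factor $4^{-M}$ in (9) outweighs the growth $2^M$ allowed by (11). Including the derivatives and summing over $z$ gives
$$\|E\|_{C^1}\le Cn^{d+5}2^{-M}\tag{13}$$
for every path and every sequence of inputs. Hence $\|w_KP-\Psi\|_{C^1}\le\eta$ if $C_1$ is large. Lemmas 3 and 4 now show that $P^\sharp\in\mathcal F$.

*Step 4: Deterministic simulation.* Run the scheme. When it requests $\theta^t$, probe all newly exposed vertices. In the sum (12) for $P(\theta^t)$, the term of each unexposed vertex is exactly zero, whatever the later inputs are. For each exposed vertex, $\psi_z$, $t(z)$, and $u_z$ are already known. We can therefore compute the answer $P^\sharp(\theta^t)$ at time $t$.

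At the end, all answers are values of the single function $P^\sharp\in\mathcal F$. So the output solves (S) for this function. The hypothesis on $L$ ensures that $\varepsilon\le a_K\eta$. Lemma 4, with $F=w_KP$, then recovers $z_\ell$. This proves (a).

*Step 5: Randomized simulation.* The function $P$ depends on the requested inputs, and hence on the seed. We compare it with a cost that does not.

Equip the polynomials of degree at most $K\le n^2$ with the $L^2(\Theta)$ inner product, and let $\Xi$ be a standard Gaussian element of this space. The dimension is at most $n^C$. The Markov and Nikolskii inequalities give $\|\cdot\|_{C^1}\le n^C\|\cdot\|_{L^2}$ on this space. Both exponents depend only on $d$. Thus there is $\lambda=n^{-C_2}$, with $C_2$ independent of $C_1$, such that $\|\lambda\Xi\|_{C^1}\le\eta/4$ with probability $1-o(1)$.

In the *reference experiment*, the scheme runs on $(\sum_z\psi_z+\lambda\Xi)^\sharp$, which is independent of its seed. By Lemmas 3 and 4, its output determines $z_\ell$ with probability at least $2/3-o(1)$. In the *simulation*, we draw $\Xi$ and answer with $(P+\lambda\Xi)^\sharp(\theta^t)$, using probes as in Step 4.

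Fix the path and the seed. In both experiments, record the polynomial values before multiplication by $a_Kw_K$. Apply the Gram–Schmidt procedure to the representers of the successive evaluations, obtaining orthonormal vectors $o_t$. Linearly dependent evaluations can be skipped, since their answers are the same linear combination of earlier answers in both experiments.

Given the past, the next observation is equivalent to a Gaussian variable of variance $\lambda^2$. Its mean is $\langle o_t,\sum_z\psi_z\rangle$ in the reference experiment and $\langle o_t,P\rangle$ in the simulation. The latter is determined by the past, because it is a linear combination of $P(\theta^1),\dots,P(\theta^t)$.

By the chain rule and Bessel's inequality, the relative entropy of the simulated record with respect to the reference record is
$$\frac1{2\lambda^2}\,\mathbb E\sum_t\langle o_t,E\rangle^2\le\frac{\mathbb E\|E\|_{L^2}^2}{2\lambda^2}.$$
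By (13), this is $o(1)$ if $C_1$ is large. Pinsker's inequality then shows that the simulation succeeds with probability at least $2/3-o(1)$. This proves (b). ∎

### D. The complexity of arbitrary schemes

We need two bounds for the path problem. The first uses the separator adversary of [18], and the second is a simple form of the clocked-path construction of [19]. We include the proofs for our probe model.

*Lemma 6:* A deterministic algorithm for the path problem needs at least $cn^{d-1}$ probes. If $d\ge3$ and $n$ is large, an algorithm that succeeds with probability at least $1/2$ on each path needs at least $cn^{\lfloor(d-1)/2\rfloor}$ probes.

*Proof:* The *route* between two grid points corrects their coordinates one at a time, in a fixed order. In $\{-n,\dots,n\}^k$, a given vertex lies on the route between two independent uniform points with probability at most
$$k(2n+1)^{1-k}.\tag{14}$$

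*Deterministic bound.* Suppose that deleting a set $X$ from $V$ leaves no component with more than $|V|/2$ vertices. Then at least half of all routes meet $X$, so $|X|\ge(2n+1)^{d-1}/(2d)$ by (14). With fewer probes than this, the unprobed vertices therefore have a component $W$ with $|W|>|V|/2$. These components are nested as the probing proceeds.

An adversary maintains a path from $0$ whose last vertex $u$ is its only vertex in $W$. Initially, $u=0$. Suppose a probe at $z\in W$ shrinks $W$ to $W'$.

- If $u\in W'$, the path is unchanged.
- Otherwise, the path is extended to $z$ through the component of $W\setminus\{z\}$ that contains $u$ (this part is empty if $u=z$), and then by one step into $W'$.

Every probe is answered from the resulting path. Later extensions stay in the current $W$, so the answers remain valid. At the end, any vertex of $W$ can still be made the endpoint, and the algorithm fails.

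*Randomized bound.* Let $d_1=\lfloor(d-1)/2\rfloor$. Fix a self-avoiding path $s_0=0,\dots,s_J$ in $\{0,\dots,n\}^{d_1}$ with $J\ge n^{d_1}$. Let $Y_0=0$, and let $Y_1,\dots,Y_{J+1}$ be independent and uniform in $\{-n,\dots,n\}^{d-d_1}$. In the fiber over $s_i$, the hidden path follows the route from $Y_i$ to $Y_{i+1}$. If $i<J$, it then steps to the next fiber.

Count the output as a final probe. Consider a modified run in which probe $t$ is answered "off the path" whenever it lies over some $s_i$ with $i\ge t+2$. In this run, probe $t$ depends only on the seed and on $Y_0,\dots,Y_{t+1}$. By (14), each answer is false with probability at most $dn^{-d_1}$.

If there are $Q\le J-2$ probes, the true run can find the endpoint only if some answer in the modified run is false. Its success probability is therefore at most $Qdn^{-d_1}$. ∎

*Theorem 3:* For every fixed $d\ge2$,
$$c\left(\frac{L}{\log^2L}\right)^{d-1}\le N_S(\varepsilon)\le C\,L^{d-1}\log L.$$
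For $d\ge3$, a randomized scheme that solves (S) with probability at least $2/3$ for each $f\in\mathcal F$ needs a budget of at least $c(L/\log^2L)^{\lfloor(d-1)/2\rfloor}$ exact measurements.

*Proof:* Both lower bounds follow from Lemmas 5 and 6 with $n=\lfloor cL/\log^2L\rfloor$.

For the upper bound, we use trapping as in [7]–[10], with a kernel model whose order depends on the size of the trap. Let $\varepsilon'=\varepsilon/5$. We maintain a box $R\subset\Theta$ and a point $\hat\theta\in R$ such that
$$f(\hat\theta)\le f(0),\qquad f(\hat\theta)<\min_{\partial R}f.\tag{15}$$
Initially, $R=\Theta$ and $\hat\theta=0$.

In each round, let $S$ be the cross-section that bisects a longest side of $R$. Take a batch in the hyperplane of $S$, based at a point of $S$, of high enough order that $|f-m|\le3\mu\varepsilon'^2$ on $S$. Measure $f$ at $\hat\theta$ and at a minimizer of $m$ over $S$, and keep the better point as $\hat\theta$. Then (15) still holds, and
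$$f(\hat\theta)\le\min_Sf+6\mu\varepsilon'^2.$$

Next, a batch of order one and small amplitude makes $\delta(\hat\theta)\le\varepsilon'$. If $|\nabla m(\hat\theta)|\le4\varepsilon'$, return $\hat\theta$. Otherwise, take the step of Lemma 1. By (15), this step cannot reach $\partial R$, and it ends at a cost below $\min_Sf$. So (15) holds for the half of $R$ that contains the new point.

By (15), $R$ always contains a stationary point. Hence $\hat\theta$ solves (S) once $\operatorname{diam}R\le\varepsilon/\Lambda$.

It remains to count measurements. For each $0\le i\le CL$, at most $d$ rounds have longest side $r=2^{1-i}$. Since $f-m$ vanishes at the base point of the batch, Lemma 2 with $h=\min\{r,1\}$ gives $|f-m|\le C(Ar/\sqrt p)^p$ on $S$. Take $p=\lceil CL/(i+1)\rceil$. Then at least one of $p$ and $i+1$ exceeds $\sqrt L$, so
$$\log\big(\sqrt p/(Ar)\big)\ge(i+1)/2,$$
and the required accuracy is reached. The total number of measurements is at most
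$$C\sum_{0\le i\le CL}\Big(\frac L{i+1}\Big)^{d-1}\le CL^{d-1}\log L.\qquad∎$$

*Remark 2:* The hard costs in Theorems 2 and 3 depend on $\varepsilon$, and their amplitude on $\Theta$ tends to zero with $\varepsilon$. This is why the worst-case bounds are compatible with the $O(\log L)$ bound of Theorem 1 for each fixed cost.

## V. Conclusion

For costs in $\mathcal F$, fixed dimension, and deterministic schemes with exact measurements, guaranteed descent needs on the order of $(L/\log L)^d$ measurements in the worst case. This matches full identification, and KB-ESC with adaptive dither order attains it. Requiring only a final cost no worse than the initial one saves a single power of $L$, up to powers of $\log L$. On each fixed cost, the same KB-ESC scheme needs only $O(\log L)$ measurements, even at degenerate stationary points. The exact exponent for randomized schemes remains open, between $\lfloor(d-1)/2\rfloor$ and $d-1$.
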